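# L∞ Layers and the Price of Non-Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract:** An L∞ layer with $q$ regressors, fitted to $N$ independent and identically distributed observations, has a probability of false prediction $\eta$ with a universal Beta law, so that $N\eta$ tends to a Gamma variable $\Gamma$ of shape $q+1$. We keep independence and let every observation have its own distribution; $N\eta$ is then the expected number of false predictions when the experiment is repeated. Outputs are assumed continuous and regressor vectors in general position. If no observation can be foreseen to be a point of support, the worst-case limit law of $N\eta$, for fixed $q$, is exactly that of $q+\Gamma$. For deterministic inputs it is exactly that of $\lceil q/2\rceil+\Gamma$. Without this condition we give bounds valid for finite $N$. They locate the worst-case quantiles of $N\eta$ at levels $1/2$ and above within $1+5\sqrt{q+1}$ of those of $q+\Gamma$. We also extend the complexity-based risk certificate for consistent scenario decisions to non-identically distributed data.

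**Keywords:** System identification; Prediction; Probability of false prediction; L∞ regression; Non-stationary data.

## 1. INTRODUCTION

We consider the model $y(x)=f(x)^T\beta$, where $f(x)$ is a vector of $q\ge1$ regressors. Given observations $z_i=(x_i,y_i)$, $i=1,\dots,N$, the L∞ criterion is

$$\min_{\beta\in\mathbb R^q}\ \max_{i=1,\dots,N}\ |y_i-f(x_i)^T\beta|. \tag{1}$$

Its solution $\beta^*$ and value $h^*$ define the *L∞ layer* $L=\{(x,y):|y-f(x)^T\beta^*|\le h^*\}$. A new point outside $L$ is a false prediction.

Garatti and Campi [2009] considered independent observations with a common density, and regressors that are linearly independent on every set of positive measure. They proved that the probability of false prediction has the Beta$(q+1,N-q)$ law, whatever the density. This belongs to the exact theory of scenario optimization; see Campi and Garatti [2008], Carè et al. [2015], Garatti et al. [2019] and Calafiore [2026]. Certificates for general decision rules are given in Campi and Garatti [2023] and Garatti and Campi [2025].

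These results require identically distributed data, an assumption that identification experiments often violate. It fails when the noise drifts, when data from different operating conditions are pooled, and even when the experimenter simply fixes different inputs in advance.

Less is known in that situation. For a scalar threshold, the inequalities of Hoeffding [1956] show that identical distributions are least favourable in the tails. Uniform convergence gives bounds with an extra logarithmic factor (Hanneke and Kpotufe [2022]). Yan et al. [2022] robustify the scenario program using a known bound on the drift. Garatti et al. [2026] certify decisions based on several data sets, one for each criterion. To our knowledge, it has not been determined what replaces the Beta law when every observation has its own distribution.

### 1.1 Results of this paper

Let the $z_i$ be independent, with unknown and unrelated distributions $P_i$. We call $i$ a *source*. For a layer $L'$, put $p_i(L')=P_i\{z\notin L'\}$, and define

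$$\eta=\frac1N\sum_{i=1}^N p_i(L).$$

This is the usual probability of false prediction when all the $P_i$ coincide. In general, $N\eta$ is the expected number of false predictions made by $L$ in an independent repetition of the experiment.

The layer is determined by $q+1$ points of support. With $I$ the set of their sources, write

$$N\eta=\Lambda+A,\qquad \Lambda=\sum_{i\notin I}p_i(L),\qquad A=\sum_{i\in I}p_i(L). \tag{2}$$

Under a general position condition and a negligibility condition, our main theorem shows the following for fixed $q$ and $N\to\infty$.

1. The term $\Lambda$ is asymptotically pivotal. It has the same Gamma limit as in the stationary case.
2. The term $A$, which vanishes in the stationary limit, can tend to $q$ but cannot be asymptotically larger. Non-stationarity can thus almost double the mean of $\eta$, and Hoeffding's principle does not extend to regression.
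3. For deterministic inputs, the sharp bound on $A$ is $\lceil q/2\rceil$.

We complement this with finite-sample bounds that do not need the negligibility condition.

## 2. MAIN RESULTS

Throughout, $d=q+1$, $f_i=f(x_i)$, $[N]=\{1,\dots,N\}$ and $N>d$. The variable $\Gamma$ has density $x^qe^{-x}/q!$ on $x>0$.

### 2.1 Points of support

**Condition 1.** The observations are independent. The conditional law of each $y_i$ given $x_i$ has no atoms. With probability 1, any $q$ of the vectors $f_1,\dots,f_N$ are linearly independent. ∗

Deterministic inputs are allowed. The last requirement is Haar's condition. It implies (Cheney [1999], Chapter 2) that problem (1), restricted to any $T\subseteq[N]$ with $|T|\ge d$, has a unique solution, which is also the solution for some $d$-element subset of $T$. Denote the resulting layer by $L_T$ and its half-width by $h_T$.

Almost surely, the layer of $d$ observations has positive width, and exactly these $d$ observations lie on its boundary. Hence there is exactly one $d$-element set $I(T)\subseteq T$ whose layer contains all $z_i$, $i\in T$. We put $I=I([N])$. Optimality gives weights $\lambda_i>0$ summing to 1 and signs $\sigma_i$, $i\in I$, such that

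$$\sigma_i(y_i-f_i^T\beta^*)=h^*,\qquad \sum_{i\in I}\lambda_i\sigma_if_i=0. \tag{3}$$

Source $i$ belongs to $I$ exactly when $z_i\notin L_{[N]\setminus\{i\}}$. Therefore

$$r_i:=p_i\big(L_{[N]\setminus\{i\}}\big)$$

is the probability that $z_i$ is of support, given the other observations.

Consider now a sequence of problems with $q$ fixed and $N\to\infty$. The sources and the regressors may change along the sequence.

**Condition 2.** $\max_i r_i\to0$ in probability. ∗

This plays the role of uniform asymptotic negligibility in the limit theory of triangular arrays. It does not require the sources to resemble one another. It holds for stationary data and in the other common situations described in Remark 1.

### 2.2 Worst-case distribution of $\eta$

**Theorem 1.** Assume Conditions 1 and 2, with $q$ fixed and $N\to\infty$.

(a) $\Lambda$ converges in distribution to $\Gamma$.

(b) $\mathbf{Pr}\{A>q+\epsilon\}\to0$ for every $\epsilon>0$.

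(c) If the inputs $x_i$ are deterministic, then $\mathbf{Pr}\{A>\lceil q/2\rceil+\epsilon\}\to0$ for every $\epsilon>0$.

(d) For every $q$, both bounds are attained under Conditions 1 and 2. There are sources with densities and $f(x)=x\in\mathbb R^q$ for which $N\eta\to q+\Gamma$ in distribution. There are sources with deterministic scalar inputs and $f(x)=[x\ x^2\cdots x^q]^T$ for which $N\eta\to\lceil q/2\rceil+\Gamma$ in distribution. ∗

In words, every limit law of $N\eta$ lies stochastically between $\Gamma$ and $q+\Gamma$, and both ends occur. The excess arises as follows. A source enters the support by producing an unusual observation. Its usual behaviour then goes unobserved, and the layer may exclude it altogether. Parts (b) and (c) say to how many sources this can happen at once.

### 2.3 Finite-sample bounds

Let $\eta^\circ=\Lambda/(N-|I|)$ be the average probability of false prediction for the sources outside the support.

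**Theorem 2.** Assume Condition 1 only.

(a) For $d\le m\le N$ and $0\le\theta<1$,

$$\mathbf E\big[(1-\eta^\circ)^{m-N}\big]\le\binom Nd\Big/\binom md,\qquad \mathbf E\big[e^{\theta\Lambda}\big]\le(1-\theta)^{-d}. \tag{4}$$

In particular, $\mathbf E[\eta]\le 2d/N$.

(b) For every measurable $g\ge0$,

$$\mathbf E\big[g(N\eta)e^{-A}\big]\le \mathbf E[g(\Gamma)]. \tag{5}$$

In particular, $\mathbf{Pr}\{N\eta>x\}\le e^{d}\,\mathbf{Pr}\{\Gamma>x\}$, and the total variation distance between the laws of $N\eta$ and $\Gamma$ is at most $\mathbf E[A]$. ∗

The right-hand sides of (4) are the corresponding moments of the stationary Beta law and of $\Gamma$. By Theorem 1(d), the constant $2d$ cannot be lowered below $2d-1$.

If $P_i\le\kappa\bar P$ for all $i$, where $\bar P=\frac1N\sum_iP_i$, then $A\le\kappa d\eta$. The distance in (b) is then at most $2\kappa d^2/N$, so the stationary law survives very substantial drift.

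For $0<\delta\le1/2$, let $\gamma(\delta)$ be the $(1-\delta)$-quantile of $\Gamma$. Let $Q(\delta)$ be the smallest number such that $\mathbf{Pr}\{N\eta>Q(\delta)\}\le\delta$ for all $N$ and all problems with $q$ regressors that satisfy Condition 1.

**Corollary 1.** For all $q\ge1$ and $0<\delta\le 1/2$,

$$q+\gamma(\delta)\ \le\ Q(\delta)\ \le\ q+\gamma(\delta)+1+5\sqrt{q+1}.$$

For fixed $q$ and $\delta\to0$, the last term can be replaced by $o(1)$. ∗

We do not determine the exact worst-case law without Condition 2. Corollary 1 bounds the remaining gap.

The argument behind (4) uses no geometry. Consider any measurable, permutation-invariant rule that maps finite lists of observations to decisions, where each decision fails on some set of observations. Call the rule *consistent* if adding observations leaves the decision unchanged exactly when it fails on none of those added.

In this setting, let $p_i$ be the $P_i$-probability that the decision fails. Let $I$ be the first subset of $[N]$, ordered by size and then lexicographically, that yields the same decision as all the data. Put $k=|I|$ and define $\eta$ and $\eta^\circ$ as before.

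**Theorem 3.** Let the rule be consistent, the observations independent, and $0<\delta<1$. Put $\varepsilon_N=1$ and, for $j<N$, let $\varepsilon_j\in(0,1)$ solve

$$\frac\delta N\sum_{m=j}^{N-1}\frac{\binom mj}{\binom Nj}(1-\varepsilon_j)^{m-N}=1.$$

Then, with probability at least $1-\delta$,

$$\eta\le\varepsilon_k+(1-\varepsilon_k)\frac kN. \qquad ∗$$

Here $\varepsilon_k$ is the certificate of Campi and Garatti [2023] for identically distributed data. Dropping that assumption costs at most $k/N$.

### 2.4 An example

Take $N=250$ and $q=7$, as in Garatti and Campi [2009]. For stationary data, $\eta\le0.10$ with confidence about $1-10^{-5}$. For arbitrary sources satisfying Condition 1, inequality (4) with $m=66$ gives

$$\mathbf{Pr}\{\eta^\circ>0.12\}\le\frac{\binom{250}8}{\binom{66}8}\,0.88^{184}<4\cdot10^{-6}.$$

Since $\eta\le(8+242\,\eta^\circ)/250$, we have $\eta\le0.15$ with confidence $1-4\cdot10^{-6}$.

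In the limit of Theorem 1, the worst-case mean of $N\eta$ is 8 for stationary data, 12 for deterministic inputs, and 15 for arbitrary sources.

## 3. PROOF OF THE MAIN THEOREM

### 3.1 Random subsamples

We use random subsampling, in the manner of Clarkson and Shor [1989] and Gärtner and Welzl [2001]. Let $T$ contain each index independently with probability $t\in(0,1]$, and write $\mathbf{Pr}_t$ and $\mathbf E_t$ for probability and expectation over $T$ and the data. Put

$$\Lambda_T=\sum_{i\notin I(T)}p_i(L_T),\qquad \mu_T=\max_{i\notin I(T)}p_i(L_T),$$

where $i$ ranges over all of $[N]\setminus I(T)$. Expectations are restricted to $|T|\ge d$, an event whose probability tends to 1.

We have $I(T)=B$ exactly when $B\subseteq T$ and no retained observation lies outside $L_B$. Hence, for any $F\ge0$,

$$\mathbf E_t\big[F(I(T),z_{I(T)})\big]=t^d\sum_{|B|=d}\mathbf E\Big[F(B,z_B)\prod_{i\notin B}\big(1-tp_i(L_B)\big)\Big]. \tag{6}$$

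Apply (6) at $t$ and at $t/2$, and use $1-tp/2\ge(1-tp)(1+tp/2)$. This gives

$$\mathbf E_t[1+t\Lambda_T/2]\le2^d. \tag{7}$$

So $\Lambda_T$ is bounded in probability for each fixed $t$.

**Lemma 1.** For each $t\in(0,1]$, $\mu_T\to0$ in $\mathbf{Pr}_t$-probability. ∗

*Proof.* For $t=1$ this follows from Condition 2, since $p_i(L)=r_i$ for $i\notin I$. Condition 2 also gives

$$\mathbf E\sum_ir_i^2=\mathbf E\sum_{i\in I}r_i\le d\,\mathbf E\max_i r_i\to0 .$$

Let $t<1$, and fix $\alpha\in(0,1/2)$ and $K>0$. Put $J=\{j\notin T:p_j(L_T)\ge\alpha\}$ and $E=\{J\ne\emptyset,\ \Lambda_T\le K\}$. On $E$ we have $|J|\le K/\alpha$.

Condition on $(T,z_T)$ in $E$. With probability at least $\alpha e^{-2K}$, some $z_j$ with $j\in J$ lies outside $L_T$, while all $z_i$ with $i\notin J$ lie inside. In that case $I$ meets $J$. Otherwise $L_T$ would contain all the points of support, so that $h^*=h_T$, and uniqueness would give $L=L_T$.

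The event $E\cap\{j\in J\}$ does not depend on $z_j$. By the Cauchy–Schwarz inequality,

$$\alpha e^{-2K}\,\mathbf{Pr}_t(E)\le\sum_j\mathbf E_t\big[\mathbf 1_{E\cap\{j\in J\}}\,r_j\big]\le\Big(\frac K\alpha\,\mathbf E\sum_jr_j^2\Big)^{1/2}\to0 .$$

Finally, given $I(T)$ and $z_{I(T)}$, an index $j\notin I(T)$ lies outside $T$ with probability $(1-t)/(1-tp_j(L_T))\ge1-t$. Thus

$$\mathbf{Pr}_t\{\mu_T\ge\alpha,\ \Lambda_T\le K\}\le\mathbf{Pr}_t(E)/(1-t)\to0,$$

and (7) completes the proof. ∗

For nonempty $J\subseteq I$, let $L^J=L_{[N]\setminus J}$, with coefficient vector $\beta^J$. Its half-width is at most $h^*$.

**Lemma 2.** $\max_{J\subseteq I}\max_{i\in J}p_i(L^J)\to0$ in probability. ∗

*Proof.* Fix the data and $J$, and take $t=1/2$. With probability at least $4^{-d}$, the set $T$ avoids $J$ and contains $I([N]\setminus J)$. Then $L_T=L^J$, and $J$ is disjoint from $I(T)$. So the maximum is at least $\alpha$ with probability at most $4^d\,\mathbf{Pr}_{1/2}\{\mu_T\ge\alpha\}$, which tends to zero. ∗

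**Remark 1.** The same comparison and (7) show, under Condition 1 alone, that $\max_i\sum_jp_j(L_{[N]\setminus\{i\}})$ is bounded in probability. Hence Condition 2 holds if $P_i\le\kappa\bar P$ with $\kappa=o(N)$.

It also holds if $x_i=i/N$, the regressors are fixed, continuous and linearly independent on $[0,1]$, and the outputs are bounded with a fixed, jointly continuous conditional distribution function. In this case the coefficients of the layers are bounded, so their probabilities of false prediction are equicontinuous in $x$. Then $r_i\ge\alpha$ would force the above sum to be of order $N$. ∗

### 3.2 Proof of (a)

By (7), every subsequence has a further subsequence along which $\Lambda$ converges in distribution to some $X$. By Lemma 1, for fixed $t\in(0,1)$ there are $\alpha_N\to0$ such that $\mu_T\le\alpha_N$ with probability tending to 1, under both $\mathbf{Pr}_t$ and $\mathbf{Pr}_1$.

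Let $g\ge0$ be continuous with compact support, and take $F=g(\Lambda_B)\mathbf 1_{\{\mu_B\le\alpha_N\}}$ in (6). Uniformly on $\{F>0\}$,

$$\prod_{i\notin B}\frac{1-tp_i(L_B)}{1-p_i(L_B)}=e^{(1-t)\Lambda_B+o(1)} .$$

Comparing (6) at $t$ and at 1 yields

$$\mathbf E_t[g(\Lambda_T)]\to t^d\,\mathbf E\big[g(X)e^{(1-t)X}\big].$$

Let $g$ increase to 1. By (7), $\mathbf E[e^{(1-t)X}]=t^{-d}$ for all $t\in(0,1)$. Hence $X$ has the law of $\Gamma$. □

### 3.3 Proof of (b)

The next lemma is deterministic. It is a relative of Lovász's colourful Helly theorem (see Bárány [1982]).

**Lemma 3.** There is $i\in I$ such that $L\supseteq\bigcap_{J\subseteq I,\ J\ni i}L^J$. ∗

*Proof.* Let $\Delta$ be the simplex of probability vectors $\xi$ on $I$. Define $b:\Delta\to\mathbb R^q$ to equal $\beta^J$ at the barycentre of the face $J$, and to be affine on each cell of the barycentric subdivision. Put

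$$\phi_i(\xi)=\sigma_if_i^T(b(\xi)-\beta^*)=h^*-\sigma_i\big(y_i-f_i^Tb(\xi)\big).$$

By (3), $\sum_i\lambda_i\phi_i\equiv0$. If $\xi_i=0$, then $b(\xi)$ is a convex combination of vectors $\beta^J$ with $i\notin J$. Each of these fits $z_i$ within $h^*$, so $\phi_i(\xi)\ge0$. It follows that each face $J$ is covered by the closed sets $\{\phi_i\le0\}$, $i\in J$.

By the lemma of Knaster et al. [1929], closed sets with this covering property have a common point $\xi$. At that point all the $\phi_i$ vanish, and so $b(\xi)=\beta^*$.

Thus $\beta^*$ is a convex combination of the $\beta^J$ along a chain of nonempty sets $J$. Choose $i$ in the smallest set of the chain. The layers $L^J$ of the chain have half-width at most $h^*$, so their intersection lies in $L$. ∗

For this $i$, Lemma 2 gives $p_i(L)\le\sum_{J\ni i}p_i(L^J)\to0$ in probability. Each of the other $q$ terms of $A$ is at most 1. □

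### 3.4 Proof of (c)

Put $s=\lfloor d/2\rfloor=\lceil q/2\rceil$ and fix $\alpha\in(0,1/2)$. Choose $l_i<u_i$ with $P_i\{y<l_i\}=P_i\{y>u_i\}=\alpha$.

Say that a layer *misses* source $i$ if its section at $x_i$ does not contain $[l_i,u_i]$. A missed source has $p_i\ge\alpha$, and any other source has $p_i\le2\alpha$. Let $W$ be the set of sources missed by $L$.

We work on the event $\max_ir_i<\alpha$, whose probability tends to 1. On this event $W\subseteq I$ and $A\le|W|+2\alpha d$. It therefore suffices to prove that $\mathbf{Pr}\{|W|>s\}\to0$.

*Step 1: $W$ is a level set of independent variables.* Put $g_i=\max(y_i-l_i,\ u_i-y_i)$. We claim that

$$W=\{i:g_i>2h^*\}. \tag{8}$$

The section of $L$ at $x_i$ contains $y_i$ and has length $2h^*$. So $g_i>2h^*$ implies $i\in W$.

Conversely, let $i\in W$, and suppose by symmetry that $\sigma_i=1$. By (3),

$$\sum_{j\in I}\lambda_j\sigma_j\big(y_j-f_j^T\beta^{\{i\}}\big)=h^*.$$

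The residuals with $j\ne i$ have modulus at most $h^*$, so $y_i-f_i^T\beta^{\{i\}}\ge h^*$. Since $r_i<\alpha$, the layer $L^{\{i\}}$ does not miss $i$, and therefore $y_i\ge u_i$. The section $[y_i-2h^*,y_i]$ of $L$ can then miss $i$ only if $y_i-l_i>2h^*$. This proves (8).

*Step 2: few sets can be missed.* A layer with parameters $(\beta,h)$ misses $i$ exactly when at least one of the fixed points $(f_i,u_i)$, $(-f_i,-l_i)$ lies in the half-space $\{(\varphi,y):y>\varphi^T\beta+h\}$.

By Clarkson and Shor [1989], $n$ points in $\mathbb R^d$ have $O(n^{\lfloor d/2\rfloor})$ subsets of size at most $2d$ that can be cut off by an open half-space, with a constant depending only on $d$. Let $\mathcal F$ be the deterministic family of sets, of size between $s+1$ and $d$, that are the missed set of some layer. It follows that any $n$ sources contain at most $Cn^s$ members of $\mathcal F$, where $C=C(d)$.

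*Step 3: conclusion.* Fix $K\ge2d$ and $\kappa\in(0,1)$. For $N>K$, choose $g$ so that the numbers $\pi_i=\mathbf{Pr}\{g_i>g\}$ sum to $K$, and put $D=\{i:g_i>g\}$. Chebyshev's inequality gives $\mathbf{Pr}\{|D|<d\}\le4/K$. If $|D|\ge d$, then $W\subseteq D$, because by (8) the two sets are nested.

Call $i$ *light* if $\pi_i\le\kappa$. At most $K/\kappa$ sources are not light. Since $\mathbf{Pr}\{i\in I\}\le\mathbf E\max_jr_j\to0$, with probability tending to 1 none of them lies in $W$.

Let $U$ contain each light source independently with probability $\pi_i/\kappa$. Summing over the members $F$ of $\mathcal F$ that consist of light sources,

$$\sum_F\mathbf{Pr}\{F\subseteq D\}\le\kappa^{s+1}\sum_F\mathbf{Pr}\{F\subseteq U\}\le C\kappa^{s+1}\,\mathbf E|U|^s\le C'\kappa K^s,$$

where $C'=C'(d)$. Hence $\limsup\mathbf{Pr}\{|W|>s\}\le4/K+C'\kappa K^s$. Let $\kappa\to0$ and then $K\to\infty$. □

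### 3.5 Proof of (d): sources with densities

Let $n\to\infty$ and $\rho=n^{-1/2}$. The sources are the words of length $1,\dots,d$ over the alphabet $\{1,\dots,n\}$. Words of length $d$ are called *leaves*.

*A system of inequalities.* To each word $w$ of length $k$ attach a point $a_w\in\mathbb R^k$, starting from the empty vector, by

$$a_{wj}=\big(a_w,\ |a_w|^2-\epsilon_kj\big).$$

Here $\epsilon_0=1$. For $k\ge1$, choose $\epsilon_k>0$ so that $n\epsilon_k<|a_w-a_{w'}|^2$ for all distinct words $w,w'$ of length $k$. For $u\in\mathbb R^d$ and $w$ of length $k\le q$, define the affine function

$$\ell_w(u)=u_{k+1}-2a_w^T(u_1,\dots,u_k)+|a_w|^2 .$$

If the leaf $v$ begins with $w'j'$, where $w'$ has length $k$, then

$$\ell_w(a_v)=|a_w-a_{w'}|^2-\epsilon_kj'. \tag{9}$$

Each source receives two inequalities. The *rare* inequality of source $wj$ is $\ell_w(u)\ge-\epsilon_kj$. The *usual* inequality of source $w$ is $\ell_w(u)\ge0$ if $w$ is not a leaf, and $u_1\ge-n-1$ if it is. By (9), at the point $a_v$:

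- the active inequalities are the rare ones of the $d$ nonempty prefixes of $v$;
- the violated ones are the usual ones of the $q$ nonempty proper prefixes of $v$, and the rare ones of sources $wj$ such that $v$ begins with $wj'$ for some $j'>j$;
- all others hold strictly.

*Conversion into observations.* The gradients of the active inequalities form a triangular matrix with unit diagonal. For small $\omega>0$, the vector $c=(1,\omega,\dots,\omega^q)$ is therefore a strictly positive combination of them, for every leaf.

The last nonzero entry of every gradient $\nu$ is 1. So a vector $e$ with rapidly increasing positive entries satisfies $\nu^Te>0$ for all of them. Scale it so that $c^Te=1$, and write $u=he+S\beta$, where the columns of $S$ are a basis of $c^\perp$. The inequality $\nu^Tu\ge b$ becomes

$$y'-x^T\beta\le h,\qquad x=S^T\nu/(\nu^Te),\quad y'=b/(\nu^Te).$$

Represent it by the point $(x,y'+M)$. Let $(\beta_v,h_v)$ be the coordinates of $a_v$, and take $M$ so large that all the residuals $y'+M-x^T\beta_v$ are positive. A point then lies inside, on the boundary of, or outside the layer $(\beta_v,h_v+M)$ according as its inequality is strict, active or violated at $a_v$.

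The inputs of the $d$ active points are affinely independent. Since $S^Tc=0$, the origin is interior to their convex hull. Hence $(\beta_v,h_v+M)$ is the L∞ layer of these points.

Now replace every point by a small ball. For a small enough radius, the L∞ layer of any $d$ points, one from each active ball of $v$, still contains all the strict balls and is disjoint from all the violated balls. Let each source draw uniformly from its rare ball with probability $\rho$, and from its usual ball otherwise. Condition 1 holds.

*The fitted layer.* With probability tending to 1, every word of length less than $d$ has at least two children with a rare draw. Starting from the empty word, move repeatedly to the first such child, arriving at a leaf $v$. No observation comes from a ball violated at $v$. So $L$ is the layer of the prefixes of $v$, and $A\ge q(1-\rho)$.

If observation $i$ is deleted, the same description gives a leaf of which $i$ is not a prefix. The usual ball of $i$ then lies inside the layer, so $r_i\le\rho$. Condition 2 holds, and (a) and (b) give $N\eta\to q+\Gamma$. □

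### 3.6 Proof of (d): deterministic inputs

Let $s=\lceil q/2\rceil$, so that $2s-1\le q\le2s$, and let $\rho=n^{-1/2}$. For $m=1,\dots,2n+1$, define the *sites* $\zeta_m=(12s)^{-m}$ and the scales $\tau_m=R^m$. At site $m$, a *low* output is $-G+\tau_m+U$ and a *high* output is $G-4\tau_m+U$, with $U$ uniform on $[0,1]$.

Each even site carries one source, which is high with probability $\rho$ and low otherwise. Each odd site carries $n$ low sources, whose inputs are distinct and very close to $\zeta_m$. Given $n$, we take $R$ large, then $G$ large, and the spread of these inputs sufficiently small. Condition 1 holds for $f(x)=[x\cdots x^q]^T$.

We use the following fact, with a constant $K=K(n,q)$.

(F) Take $2s+2$ increasing points, the first being 0 and the others being inputs at different sites. If a polynomial $v$ of degree at most $q$ satisfies $v\ge0$ and $v\le b$ alternately at these points, where $b\ge0$, then $|v|\le Kb$ on $[0,1]$.

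Indeed, the divided difference of order $2s+1$ of $v$ vanishes, and its coefficients alternate in sign. This bounds all $2s+2$ values by a multiple of $b$, and interpolation gives (F). Take $R>\max(2K,8)$.

With probability tending to 1 there are more than $s$ high outputs. Consider the full sample, or the sample with one observation deleted. Its *core* consists of its high observations and those at odd sites. Let $m_1<\dots<m_s$ be its first $s$ high sites, and put $\tau=\tau_{m_s}$.

Write $h=G-a$ and $v(x)=a+f(x)^T\beta$. Thus $v$ is an arbitrary polynomial of degree at most $q$, and $a=v(0)$. The lower boundary of the layer for low outputs, and the upper boundary for high outputs, impose

$$v(x)\le\tau_m+U\quad\text{(low)},\qquad v(x)\ge2a-4\tau_m+U\quad\text{(high)}. \tag{10}$$

*A feasible polynomial.* Consider

$$v_0(x)=3\tau\Big(1-\frac x{\zeta_{m_s-1}}\Big)\prod_{j<s}\Big(1-\frac x{\zeta_{m_j-1}}\Big)\Big(1-\frac x{\zeta_{m_j+1}}\Big).$$

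It has degree $2s-1$ and satisfies:

- $2.5\tau\le v_0\le3\tau$ on $[0,\zeta_{m_s}]$;
- $v_0(\zeta_m)\le0$ for odd $m<m_s$;
- $v_0(\zeta_{m_j})\ge6\tau$ for $j<s$.

For the last property, note that a positive even number of factors are at most $-11$, while the remaining ones have product at least $5/6$. So $v_0$ satisfies (10) on the core, and for large $G$ its layer contains the core. The optimal $v$ for the core therefore has $a\ge3\tau$.

*The optimal polynomial.* By (10), $v(\zeta_{m_j})\ge2\tau_{m_j}>\tau_{m_j}+1$. Hence all low values at the sites $m_1,\dots,m_s$ lie outside its layer.

Apply (F) to 0, to the site $m_s+1$, and to the sites $m_j$ and $m_j-1$ for $j\le s$, with $b=2\tau_{m_s+1}$. We obtain $|v|<\tau_{m_s+2}$ on $[0,1]$. This bound does not depend on $G$, and it gives $v(\zeta_m)<\tau_m$ for even $m>m_s$.

Suppose that $v(\zeta_m)\ge0$ at an even site $m<m_s$ other than the $m_j$. Apply (F) to 0, to the site $m_s-1$, and to the sites $m'$ and $m'-1$ for $m'\in\{m,m_1,\dots,m_{s-1}\}$, with $b=2\tau_{m_s-1}$. This gives $a<\tau$, a contradiction.

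Thus, for large $G$, all low values at even sites other than $m_1,\dots,m_s$ lie inside the layer of the core. It is therefore the L∞ layer of the sample under consideration.

*Conclusion.* If the deleted observation $i$ is at an even site, that site is not among the $m_j$, and so $r_i\le\rho$. If it is at an odd site, the layer contains the other $n-1$ outputs there. We may assume that $v$ varies by at most $1/n$ over the inputs of that site. Then $r_i$ is at most $1/n$ plus the second smallest of the $n$ variables $U$ at the site. This tends to zero in probability, uniformly over the $n+1$ odd sites.

So Condition 2 holds. For the full sample, the sources at $m_1,\dots,m_s$ have $p_i(L)\ge1-\rho>r_i$, and hence belong to $I$. Thus $A\ge s(1-\rho)$, and (a) and (c) give $N\eta\to s+\Gamma$. □

## 4. PROOFS OF THE FINITE-SAMPLE BOUNDS

### 4.1 Theorem 3 and Theorem 2(a)

For a consistent rule, let $I(T)$ be the first subset of $T$ that yields the decision of $T$. Fix $B\subseteq T\subseteq[N]$.

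The event $\{I=B\}$ implies two events: that $I(T)=B$, and that the decision of $B$ fails on no $z_i$ with $i\notin T$. These are independent given $z_B$. The second has conditional probability $\prod_{i\notin T}(1-p_i)$, with $p_i$ evaluated at the decision of $B$. Dividing by this product and summing over $B$,

$$\mathbf E\Big[\mathbf 1_{\{I\subseteq T\}}\prod_{i\notin T}(1-p_i)^{-1}\Big]\le1 . \tag{11}$$

The same argument applies to the support sets of Section 2.1.

Average (11) over the sets $T$ of size $m<N$. A fraction $\binom mk/\binom Nk$ of them contain $I$. By the inequality of arithmetic and geometric means, used twice, the average of the product over those sets is at least

$$\prod_{i\notin I}(1-p_i)^{-(N-m)/(N-k)}\ge(1-\eta^\circ)^{m-N}.$$

Hence, with the integrand read as zero when $k>m$,

$$\mathbf E\Big[\frac{\binom mk}{\binom Nk}(1-\eta^\circ)^{m-N}\Big]\le1.$$

For $k=d$ this is the first inequality in (4), whose case $m=N$ is trivial. Averaging over $m=0,\dots,N-1$ and applying Markov's inequality gives $\mathbf{Pr}\{k<N,\ \eta^\circ>\varepsilon_k\}\le\delta$. Since $N\eta\le k+(N-k)\eta^\circ$, Theorem 3 follows.

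Next, average (11) over a set $T$ that omits each index independently with probability $\theta$. We obtain

$$\mathbf E\Big[(1-\theta)^{k}\prod_{i\notin I}\Big(1-\theta+\frac\theta{1-p_i}\Big)\Big]\le1.$$

Each factor is at least $(1-p_i)^{-\theta}\ge e^{\theta p_i}$, which proves the second inequality in (4). Letting $\theta\to0$ gives $\mathbf E[\Lambda]\le d$. Since $A\le d$, we get $\mathbf E[N\eta]\le2d$. □

### 4.2 Theorem 2(b)

For $|B|=d$, put $V_B=\sum_{i=1}^Np_i(L_B)$. We claim that, for all measurable $\psi\ge0$,

$$\sum_{|B|=d}\mathbf E[\psi(V_B)]\le\int_0^\infty\psi(x)\frac{x^q}{q!}\,\mathrm dx. \tag{12}$$

Suppose first that every $(f_i,y_i)$ has a density on $\mathbb R^{d}$. Draw $d$ independent points from $\bar P$. By Theorem 1 of Garatti and Campi [2009], applied with sample size $d$ and the coordinates of $f$ as regressors, the $\bar P$-probability of the complement of their layer has distribution function $z^d$ on $[0,1]$. Each set $B$ of distinct sources supplies these points with probability $d!/N^d$. Discarding the draws with a repeated source gives (12).

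In general, add independent Gaussian noise to each $(f_i,y_i)$ and let its variance tend to zero. Under Condition 1, the parameters of $L_B$ converge almost surely. So does $V_B$, because no source gives mass to the boundary of a layer. Thus (12) holds for continuous $\psi$ with compact support, and hence for all $\psi\ge0$.

Now use (6) with $t=1$, the inequality $1-p\le e^{-p}$, and (12):

$$\mathbf E\big[g(N\eta)e^{-A}\big]\le\sum_{|B|=d}\mathbf E\big[g(V_B)e^{-V_B}\big]\le\mathbf E[g(\Gamma)].$$

The two consequences follow from $A\le d$ and $1-e^{-A}\le A$. □

### 4.3 Corollary 1

The lower bound follows from Theorem 1(d). For the upper bound, write $\gamma=\gamma(\delta)$ and

$$H(x)=\mathbf{Pr}\{\Gamma>x\}=e^{-x}\sum_{j<d}x^j/j!.$$

Since $\delta\le1/2$, we have $\gamma\ge d-1$.

Suppose that $\gamma\ge d^2$, and put $u=d^2/(\gamma-d)\le2$. By Theorem 2(b),

$$\mathbf{Pr}\{N\eta>\gamma+d+u\}\le e^dH(\gamma+d+u)\le e^{-u+d(d+u)/\gamma}H(\gamma)=\delta .$$

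This proves the upper bound in this case, and also the assertion for $\delta\to0$.

Suppose that $\gamma<d^2$. For $x\ge d$, inequality (4) with $\theta=1-d/x$ gives

$$\mathbf{Pr}\{N\eta>d+x\}\le\chi(x):=(x/d)^de^{d-x}.$$

Put $y=\gamma+2\sqrt d$, so that $d+\sqrt d\le y\le2d^2$. The density of $\Gamma$ decreases on $[\gamma,y]$, and $d!\le e\,d^{d+1/2}e^{-d}$. Therefore

$$\delta\ge2\sqrt d\;\frac{y^qe^{-y}}{q!}\ge\frac d{2y}\,\chi(y).$$

By concavity of $\log\chi$, we also have $\chi(y+3\sqrt d)\le\chi(y)\exp\{-3\sqrt d\,(1-d/y)\}$. The quantity $3\sqrt d\,(1-d/y)$ is at least $3/2>\log4$ if $y\le2d$, and at least $\frac32\sqrt d\ge\log(4d)$ otherwise. In both cases it is at least $\log(2y/d)$. Hence $\chi(\gamma+5\sqrt d)\le\delta$, that is, $Q(\delta)\le d+\gamma+5\sqrt d$. □
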